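\documentclass{llncs}
\usepackage{amsmath,amssymb}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip\noindent\textbf{Keywords:}\enspace\ignorespaces#1}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\sm}{\trianglelefteq}
\newcommand{\gen}[1]{\langle #1\rangle}
\begin{document}

\title{Every Logic Program over a Non-Circular Logic Has a Least Model in the Smallest Possible Uniform Ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
L\"udecke proved that a logic program with first-order rule bodies has a least infinite-valued model with respect to the lexicographic ordering of Rondogiannis and Wadge. We weaken the hypothesis of this theorem and strengthen its conclusion. The truth values may form any complete lattice, and the connectives are arbitrary. Programs may be infinite and may contain truth constants and infinite conjunctions and disjunctions. Call an ordering of interpretations uniform if it extends the pointwise ordering and compares two interpretations only through the set of pairs of values in which they differ. We show that some uniform ordering gives every such program a least model if and only if the logic satisfies an algebraic condition, non-circularity. In that case there is a smallest such ordering, and all of them select the same model. For the infinite-valued logic we describe the smallest ordering explicitly. It is strictly contained in the lexicographic one.
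\keywords{Logic programming, least models, negation, infinite-valued logics, non-monotonic fixed points, tolerance relations}
\end{abstract}

\section{Introduction}
Van Emden and Kowalski \cite{vEK} identified the meaning of a definite program with its least Herbrand model under inclusion. With negation and two truth values this description fails. Rondogiannis and Wadge \cite{RW} restored it for normal programs by passing to the chain
$$\F_0<\F_1<\dots<\F_\alpha<\dots<0<\dots<\T_\alpha<\dots<\T_1<\T_0$$
and comparing interpretations lexicographically, degree by degree. We write $\sqsubseteq_\infty$ for their ordering. L\"udecke \cite{Lue} showed that a $\sqsubseteq_\infty$-least model still exists when the rule bodies are arbitrary first-order formulas.

The later development has been abstract. \'Esik and Rondogiannis \cite{ER} proved a least fixed point theorem for functions that preserve each member of a suitable well-ordered family of preorders $\sqsubseteq_\alpha$ ($\alpha$-monotonic functions). This theorem was applied to higher-order programs \cite{CER}, analysed by means of inverse limits \cite{Esik}, and simplified and extended in \cite{CCR}. In these results a decomposition into strata is assumed, and the ordering is the lexicographic one that belongs to it. Three questions remain. Which truth values and connectives admit a least model theorem at all? Is the lexicographic ordering the best one? Could another ordering select another model?

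We answer these questions for \emph{uniform} orderings. These extend the pointwise ordering and depend only on the set of pairs of values in which two interpretations differ. Inclusion and $\sqsubseteq_\infty$ are both uniform. The smaller an ordering is as a relation, the stronger is the statement that a model is least. We allow any complete lattice with any connectives, and infinite programs with truth constants and infinitary bodies. Our main result, Theorem \ref{main}, says that some uniform ordering gives every program a least model exactly if the logic is \emph{non-circular}. In that case a uniform ordering has this property exactly if it contains one particular ordering $\sm$, and the least model does not depend on the ordering.

For L\"udecke's logic, $\sm$ is the intersection of a family of lexicographic orderings and is strictly contained in $\sqsubseteq_\infty$ (Theorem \ref{paths}). This strengthens the conclusions of \cite{Lue} and \cite{RW} for the very programs considered there, and $\alpha$-monotonicity alone cannot give this gain (Remark \ref{alpha}). The hypothesis is also weaker than before: Example \ref{nostrata} is a non-circular logic whose truth values carry no stratification in the sense of \cite{ER}. For a complete chain with one antitone negation, non-circularity just means that double negation has a unique fixed point. The necessity statements of Theorem \ref{main} use the full class of programs. For interpretations with finitely many values, each of finite degree or $0$, we show that finite propositional programs already force $\sm$ (Proposition \ref{finite}).

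Our construction of the model is an interval iteration of the kind used by Denecker, Marek and Truszczy\'nski \cite{DMT} for the ultimate well-founded fixed point. Strict groundedness is a notion of Bogaerts, Vennekens and Denecker \cite{BVD}, and tolerance relations are a standard tool of lattice theory \cite{Chajda}. To our knowledge, the derived tolerance, the ordering $\sm$ and the converse are new. Apart from the Knaster--Tarski theorem and its proof by transfinite iteration, the proofs are self-contained. They do not use the Axiom of Choice.

\section{Many-Valued Models}
\begin{definition}\textup{A \emph{logic} consists of a complete lattice $V$ and a set of \emph{connectives}, which are arbitrary maps $V^N\to V$ for arbitrary sets $N$. Its \emph{operations} are the connectives and the infima and suprema of arbitrary families.}\end{definition}

\begin{definition}\textup{Let $B$ be a set of ground atoms. An \emph{interpretation} is an element of $V^B$, and $\le,\wedge,\vee$ are taken pointwise. \emph{Formulas} are built from atoms and constants $v\in V$ by the operations. We identify a formula with the map $V^B\to V$ that it denotes. A \emph{program} $P$ is a set of rules $A\leftarrow\phi$, where $A\in B$ and $\phi$ is a formula. We put
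$$T_P(I)(A):=\sup\{\phi(I);\ A\leftarrow\phi\in P\},$$
and call $I$ a \emph{model} of $P$ if $T_P(I)\le I$.}\end{definition}
Formulas are closed under substitution, and every coordinate of $T_P$ is a formula.

\begin{example}\label{W}
Let $W$ be the chain displayed in the introduction, with $\alpha<\aleph_1$. The values $\F_\alpha$ and $\T_\alpha$ have degree $\alpha$, and $0$ has degree $\infty$. The logic $\mathcal W$ has the single connective
$$\neg\F_\alpha=\T_{\alpha+1},\qquad\neg\T_\alpha=\F_{\alpha+1},\qquad\neg0=0.$$
Ground a program of \cite{Lue} and read its quantifiers as infima and suprema over the Herbrand universe. The result is a program over $\mathcal W$ with the same models.

For values $a,b$ write $a\approx_\alpha b$ if $a=b$ or both have degree at least $\alpha$. Write $a\sqsubseteq_\alpha b$ if $a\approx_\alpha b$, $\,a=\T_\alpha$ implies $b=\T_\alpha$, and $b=\F_\alpha$ implies $a=\F_\alpha$. Relations on values are always extended pointwise to interpretations. Then $I\sqsubseteq_\infty J$ means that $I=J$, or that for some $\alpha$ we have $I\sqsubseteq_\alpha J$ but not $I\approx_{\alpha+1}J$.
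\end{example}

\begin{definition}\textup{The set of \emph{changes} from $I$ to $J$ is
$$C(I,J):=\{(I(A),J(A));\ A\in B,\ I(A)\ne J(A)\}.$$
A \emph{uniform ordering} $\preceq$ gives a partial ordering of $V^B$ for every set $B$, such that:
\begin{enumerate}
\item[(O1)] $I\le J$ implies $I\preceq J$.
\item[(O2)] If $C(I,J)=C(I',J')$, then $I\preceq J$ iff $I'\preceq J'$. Here the two pairs may have different sets of atoms.
\end{enumerate}
It is \emph{adequate} if every program has a $\preceq$-least model.}\end{definition}
Condition (O1) says that the program consisting of the facts $A\leftarrow I(A)$ has the least model $I$. Condition (O2) says that the ordering is not affected by renaming atoms, duplicating atoms, or adding atoms whose value does not change.

\begin{definition}\textup{A relation on $V$ is \emph{compatible} if it is reflexive and preserved by all operations. A \emph{tolerance} is a symmetric compatible relation, and a \emph{congruence} is a transitive tolerance. The least tolerance containing $X\subseteq V^2$ is $\gen X$, and $\Delta$ is the identity relation. We write $RS$ for the relational product and $R^n$ for its powers. Finally, $a\le_\tau b$ means $a\mathrel\tau(a\wedge b)$.}\end{definition}
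One may read $a\le_\tau b$ as ``$a\le b$ up to an error in $\tau$''. By induction, all formulas preserve all compatible relations.

\begin{lemma}\label{tol} Let $R,S$ be compatible and let $\tau$ be a tolerance.
\begin{enumerate}
\item $RS$ is compatible. In particular, $\tau^n$ and $RR^{-1}$ are tolerances. If $a\le c$ and $a\mathrel{RS}c$, then there is a least $b\in[a,c]$ with $a\mathrel Rb\mathrel Sc$.
\item If $a\mathrel\tau b$, then $x\mathrel\tau y$ for all $x,y\in[a\wedge b,a\vee b]$.
\item $a\le_\tau b$ iff $(a\vee b)\mathrel\tau b$. Moreover, $a\mathrel\tau b$ iff $a\le_\tau b$ and $b\le_\tau a$.
\item If $a\le_{\tau^m}b$ and $b\le_{\tau^n}c$, then $a\le_{\tau^{m+n}}c$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textit{1.} The elements $b$ with $a\mathrel Rb\mathrel Sc$ are closed under nonempty infima, so there is a least one if there is any. Applying an operation to these least elements shows that $RS$ is compatible. If $a\le c$, the map $x\mapsto(x\vee a)\wedge c$ fixes $a$ and $c$ and preserves $R$ and $S$. So some $b$ lies in $[a,c]$, and again there is a least one.

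\textit{2.} Put $l=a\wedge b$ and $u=a\vee b$. We have $l\mathrel\tau a$ and $l\mathrel\tau b$, hence $l\mathrel\tau u$. Meets with $x$ and $y$ give $x\mathrel\tau l$ and $l\mathrel\tau y$. The join of these two pairs is $(x,y)$.

\textit{3.} For the first claim take the join with $b$, and conversely the meet with $a$. The second follows from 2.\ and from the fact that $(a,b)$ is the join of $(a,a\wedge b)$ and $(a\wedge b,b)$.

\textit{4.} We have $a\mathrel{\tau^m}(a\wedge b)\mathrel{\tau^n}(a\wedge b\wedge c)$. Apply 2.\ to $\tau^{m+n}$.\qed
\end{proof}

The next definition measures how far the value of a formula can fall while its arguments rise within $\tau$.

\begin{definition}\textup{The \emph{derived tolerance} $\tau'$ of a tolerance $\tau$ is the least tolerance $\sigma$ such that
$$I\le J\ \text{ and }\ I\mathrel\tau J\quad\Rightarrow\quad\phi(I)\le_\sigma\phi(J)$$
for all formulas $\phi$ and interpretations $I,J$, over any set of atoms. We call $\tau$ \emph{circular} if $\tau\subseteq(\tau')^n$ for some $n\ge1$. A logic is \emph{non-circular} if $\Delta$ is its only circular tolerance.}\end{definition}
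Clearly $\tau'\subseteq\tau$, and $\tau'$ is monotone in $\tau$. Moreover,
\begin{equation}(\tau^n)'\subseteq(\tau')^n.\label{power}\end{equation}
Indeed, if $I\le J$ and $I\mathrel{\tau^n}J$, then Lemma \ref{tol}.1 gives an increasing chain of $n$ steps in $\tau$ from $I$ to $J$, and Lemma \ref{tol}.4 applies to the values of $\phi$ along this chain.

\begin{definition}\textup{We write $I\sm J$ if there are a tolerance $\sigma$ and an $n\ge1$ such that
$$I\le_\sigma J\qquad\text{and}\qquad\sigma\subseteq(\tau')^n,\quad\text{where }\tau=\gen{\sigma\cup C(I,J)}.$$
We call $\sigma$ a \emph{witness} for $I\sm J$.}\end{definition}

\begin{lemma}\label{order} The relation $\sm$ is a preorder that satisfies (O1) and (O2). It is antisymmetric if and only if the logic is non-circular.\end{lemma}
\begin{proof}
If $I\le J$, then $\Delta$ is a witness. Condition (O2) is immediate.

Let $\sigma_1$ and $\sigma_2$ witness $I\sm J$ and $J\sm K$, with a common $n$. Put $\sigma=\gen{\sigma_1\cup\sigma_2}^2$ and $\tau=\gen{\sigma\cup C(I,K)}$. Then $I\le_\sigma K$ and $I\le_\tau J\le_\tau K\le_\tau I$. By Lemma \ref{tol}, any two of $I,J,K$ are related by $\tau^2$. So $\tau^2$ contains $\gen{\sigma_1\cup C(I,J)}$ and $\gen{\sigma_2\cup C(J,K)}$. Now (\ref{power}) gives $\sigma_1,\sigma_2\subseteq(\tau')^{2n}$, and hence $\sigma\subseteq(\tau')^{4n}$. Thus $I\sm K$.

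If $K=I$, then $\rho=\gen{\sigma_1\cup\sigma_2}$ relates $I$ and $J$. Hence $\sigma_1,\sigma_2\subseteq(\rho')^n$, and $\rho$ is circular. In a non-circular logic this gives $I=J$. Conversely, if $\tau$ is circular and $a\mathrel\tau b$ with $a\ne b$, then $\tau$ witnesses both $a\sm b$ and $b\sm a$ over a single atom.\qed
\end{proof}

\section{The Immediate Consequence Operator}
Fix a program $P$. For interpretations $L\le U$ put $\bar T(X):=(T_P(X)\vee L)\wedge U$. For $X\in[L,U]$ put
$$T^-(X):=\inf\{\bar T(Z);\ X\le Z\le U\},\qquad T^+(X):=\sup\{\bar T(Z);\ L\le Z\le X\}.$$
These are monotone maps of $[L,U]$ into itself, and $T^-\le\bar T\le T^+$ there. So they have least fixed points $\mu^-\le\mu^+$, which depend on $(L,U)$ and are also their least pre-fixed points.

We need to know that $\mu^-$ and $\mu^+$ are close. A step-by-step comparison of the two iterations would accumulate errors, because tolerances need not be transitive. Instead we express both iterations by the same formulas.

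\begin{theorem}[Interval Theorem]\label{interval} If $L\le U$ and $L\mathrel\tau U$ for a tolerance $\tau$, then $\mu^-\mathrel{\tau'}\mu^+$.\end{theorem}
\begin{proof}
Define
$$S(X,Y):=\sup_{D\in[L,U]}\ \inf_{E\in[L,U]}\ \bar T\bigl((D\wedge X)\vee(E\wedge Y)\bigr),\qquad
\Gamma_\alpha(Y):=L\vee\sup_{\beta<\alpha}S(\Gamma_\beta(Y),Y).$$
Here $L,U,D,E$ act as constants. By induction on $\alpha$, every coordinate of $\Gamma_\alpha$ is a formula.

Let $X\in[L,U]$. As $D$ ranges over $[L,U]$, the meet $D\wedge X$ ranges over $[L,X]$. Hence
$$S(X,L)=T^+(X),\qquad S(X,U)=\sup_{Z\in[L,X]}T^-(Z)=T^-(X).$$
So $\Gamma_\alpha(L)$ and $\Gamma_\alpha(U)$ are the stages of the usual iterations of $T^+$ and $T^-$. For large $\alpha$ we get $\Gamma_\alpha(L)=\mu^+$ and $\Gamma_\alpha(U)=\mu^-$. The definition of $\tau'$ yields $\mu^+\le_{\tau'}\mu^-$. Since $\mu^-\le\mu^+$, this is the claim.\qed
\end{proof}

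\section{Construction of the Least Model}
Let $L_0$ and $U_0$ be the bottom and top of $V^B$. Let $(L_{\alpha+1},U_{\alpha+1})$ be the pair $(\mu^-,\mu^+)$ that belongs to $(L_\alpha,U_\alpha)$. At a limit ordinal take the supremum of the earlier $L_\alpha$ and the infimum of the earlier $U_\alpha$. This defines a descending sequence of nonempty intervals. The two invariants below are variants of reliability and prudence in \cite{DMT}.

\begin{lemma}\label{safe} Every pair $(L,U)=(L_\alpha,U_\alpha)$ has the following properties.
\begin{enumerate}
\item $T_P$ maps $[L,U]$ into itself.
\item If $K\le U$ and $T_P(K)\wedge L\le K$, then $L\le K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both properties hold for $\alpha=0$. At a limit ordinal the interval is the intersection of the earlier ones, which gives 1. The hypothesis of 2.\ implies the corresponding hypothesis at every earlier stage, which gives 2.

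Suppose that $(L,U)$ has both properties. Then $\bar T=T_P$ on $[L,U]$. For $Z\in[\mu^-,\mu^+]$ we have
$$\mu^-=T^-(\mu^-)\le T_P(Z)\le T^+(\mu^+)=\mu^+.$$
Now let $K\le\mu^+$ and $T_P(K)\wedge\mu^-\le K$. By 2.\ for $(L,U)$ we have $K\in[L,U]$. Therefore
$$T^-(K\wedge\mu^-)\le T^-(K)\wedge T^-(\mu^-)\le T_P(K)\wedge\mu^-\le K\wedge\mu^-.$$
So $K\wedge\mu^-$ is a pre-fixed point of $T^-$, and $\mu^-\le K$.\qed
\end{proof}

\begin{definition}[\cite{BVD}]\textup{An interpretation $M$ is \emph{strictly grounded} if $K\le M$ and $T_P(K)\wedge M\le K$ imply $K=M$.}\end{definition}

\begin{theorem}\label{exist} Over a non-circular logic, every program $P$ has exactly one strictly grounded fixed point $M_P$ of $T_P$. It satisfies $M_P\sm N$ for every model $N$ of $P$.\end{theorem}
\begin{proof}
The sequence of intervals becomes constant at a pair $(L,U)$ with $\mu^-=L$ and $\mu^+=U$. Put $\tau=\gen{C(L,U)}$. Theorem \ref{interval} gives $L\mathrel{\tau'}U$, so $\tau\subseteq\tau'$. Hence $\tau=\Delta$ and $L=U$. By Lemma \ref{safe}, this interpretation is a strictly grounded fixed point.

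Now let $M$ be any strictly grounded fixed point and $N$ any model. Consider the pair $L=M\wedge N$, $U=M\vee N$, and put $\tau=\gen{C(M,N)}$. Then $L\mathrel\tau U$. Since
$$T^-(L)\le\bar T(M)\wedge\bar T(N)\le M\wedge N=L,$$
we have $\mu^-=L$. The interpretation $K=M\wedge\mu^+$ lies in $[L,\mu^+]$, so
$$T_P(K)\wedge M\le\bar T(K)\le T^+(\mu^+)=\mu^+.$$
Thus $T_P(K)\wedge M\le K$, and strict groundedness gives $M\le\mu^+$.

By Theorem \ref{interval} we have $L\mathrel{\tau'}\mu^+$. As $L\le M\le\mu^+$, Lemma \ref{tol}.2 yields $M\le_{\tau'}N$. Since $\gen{\tau'\cup C(M,N)}=\tau$, the tolerance $\tau'$ witnesses $M\sm N$. Uniqueness follows from Lemma \ref{order}.\qed
\end{proof}

\section{Properties of the Ordering $\sm$}
We now show that every adequate uniform ordering contains $\sm$. In this section $\preceq$ is a uniform ordering. The logic is not assumed to be non-circular.

\begin{definition}\textup{A set $R\subseteq V^2$ is \emph{accepted} if $I\preceq J$ whenever $C(I,J)=R\setminus\Delta$. A \emph{gain} is a pair $(a,b)$ with $a\le b$. A set $G$ of gains \emph{pays for} $X\subseteq V^2$ if $G\cup Y$ is accepted for every $Y\subseteq X$.}\end{definition}
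By (O2), acceptance can be tested on any one pair $I,J$ with the right changes. By (O1), every set of gains is accepted.

\begin{lemma}\label{rules} Let $G$ and $H$ be sets of gains.
\begin{enumerate}
\item The union of two accepted sets is accepted.
\item If $G$ pays for $X_1$ and $X_2$, then it pays for $X_1X_2$ and for $X_1\cup X_2$.
\item If $G\cup H$ pays for $X$ and for $H^{-1}$, then $G$ pays for $X$.
\item If both $C(I,I\vee J)$ and $C(I\wedge J,J)$ pay for $C(I,I\wedge J)\cup C(I\vee J,J)$, then $I\preceq J$.
\end{enumerate}
\end{lemma}
\begin{proof}
Regard a set $Z\subseteq V^3$ as a set of atoms and its three projections as interpretations. By transitivity, if the projections $Z_{12}$ and $Z_{23}$ to pairs are accepted, then so is $Z_{13}$.

\textit{1.} Use the triples $(a,b,b)$ for $(a,b)$ in the first set and $(a,a,b)$ for $(a,b)$ in the second.

\textit{2.} Let $Z^G$ consist of the triples $(a,b,b)$ and $(a,a,b)$ for $(a,b)\in G$. Given $Y\subseteq X_1X_2$, add to $Z^G$ all $(x,y,z)$ with $x\mathrel{X_1}y\mathrel{X_2}z$ and $(x,z)\in Y$. Then $Z_{12}$ and $Z_{23}$ are accepted, and $Z_{13}=G\cup Y$. The claim about unions follows from 1.

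\textit{3.} Given $Y\subseteq X$, add to $Z^G$ the triples $(a,b,a)$ and $(b,a,b)$ for $(a,b)\in H$, and $(x,x,y)$ for $(x,y)\in Y$. Apart from pairs in $\Delta$,
$$Z_{12}=G\cup H\cup H^{-1},\qquad Z_{23}=G\cup H\cup H^{-1}\cup Y,\qquad Z_{13}=G\cup Y.$$
The first two sets are accepted, by the hypothesis and 1.

\textit{4.} Over two copies of $B$ we have $(I,I)\preceq(I\vee J,I\wedge J)\preceq(J,J)$. Apply (O2).\qed
\end{proof}

Part 3 allows us to borrow gains, provided that we can pay for taking them back. Programs enter only through the next lemma.

\begin{lemma}\label{test} Let $\preceq$ be adequate, let $I\le J$, and let $(\phi_k)_{k\in N}$ be a family of formulas. Then $C(I,J)\cup\{(\phi_k(I),\phi_k(J));\ k\in N\}$ is accepted.\end{lemma}
\begin{proof}
Take a copy $\hat A$ of each atom $A$ and a new atom $Q_k$ for each $k$. Consider the program
$$A\leftarrow I(A),\qquad\hat A\leftarrow I(A),\qquad Q_k\leftarrow\hat\phi_k,$$
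where $\hat\phi_k$ arises from $\phi_k$ by replacing every atom $A$ by $A\vee\hat A$. Write $\Phi(X)=(\phi_k(X))_k$. The models are the triples $(X,\hat X,Y)$ with $X,\hat X\ge I$ and $Y\ge\Phi(X\vee\hat X)$.

Let $M=(X,\hat X,Y)$ be the least model. Then $M^*=(\hat X,X,Y)$ is a model too, so $M\preceq M^*$. Since $C(M,M^*)=C(M^*,M)$, also $M^*\preceq M$. Hence $X=\hat X$.

By (O1), no other model lies pointwise below $M$. But $(X,I,Y)$ is a model, so $X=\hat X=I$. For the same reason $Y=\Phi(I)$. Finally, $(J,J,\Phi(J))$ is a model, so $(I,I,\Phi(I))\preceq(J,J,\Phi(J))$.\qed
\end{proof}

\begin{lemma}\label{pay} If $\preceq$ is adequate, then every set $G$ of gains pays for $\gen G'$.\end{lemma}
\begin{proof}
Let $R(X)$ be the least compatible relation containing $X$. Regard $G$ as a set of atoms, with the two projections $I\le J$ as interpretations. Then $R(G)$ is the set of all pairs $(\phi(I),\phi(J))$. Indeed, these pairs lie in $R(G)$ and include $G\cup\Delta$. They are also closed under the operations, since each of them is represented by the infimum of all formulas that represent it. By Lemma \ref{test},
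\begin{equation}\text{every set $G$ of gains pays for $R(G)$.}\label{RG}\end{equation}

Let $H$ be the set of gains $(d,c)$ with $(c,d)\in R(G)$, and put $\rho=\gen H$. Both $R(H)$ and $R(H)^{-1}=R(H^{-1})$ are contained in $R(G\cup H)$, and $\rho\subseteq R(H)R(H)^{-1}$ by Lemma \ref{tol}.1. By (\ref{RG}) and Lemma \ref{rules}.2, the set $G\cup H$ pays for $\rho^2$, which contains $H^{-1}$. By Lemma \ref{rules}.3, $G$ pays for $\rho^2$.

It remains to show $\gen G'\subseteq\rho^2$. Let $X\le Y$ be interpretations related by $\gen G$, and let $\phi$ be a formula. Since $\gen G\subseteq R(G)R(G)^{-1}$, Lemma \ref{tol}.1 gives $Z\in[X,Y]$ such that $R(G)$ relates both $X$ and $Y$ to $Z$. The pair $(\phi(X),\phi(X)\wedge\phi(Z))$ lies in $R(G)$, so its reverse lies in $H$. Hence $\phi(X)\le_\rho\phi(Z)$. Also $C(Z,Y)\subseteq H$, so $\phi(Z)\mathrel\rho\phi(Y)$. Thus $\phi(X)\le_{\rho^2}\phi(Y)$.\qed
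\end{proof}

\begin{proposition}\label{smallest} If $\preceq$ is adequate, then $I\sm J$ implies $I\preceq J$.\end{proposition}
\begin{proof}
Let $\sigma$ be a witness, with $\tau=\gen{\sigma\cup C(I,J)}$ and $\sigma\subseteq(\tau')^n$. Let $H$ be the set of gains in $\sigma$, so that $\gen H=\sigma$ by Lemma \ref{tol}.2. Let $G$ be either $C(I,I\vee J)$ or $C(I\wedge J,J)$, and put $\rho=\gen{G\cup H}$.

We have $I\le_\rho J$ because $\sigma\subseteq\rho$, and $J\le_\rho I$ because $G\subseteq\rho$. Hence $\tau\subseteq\rho$. By Lemmas \ref{pay} and \ref{rules}.2, the set $G\cup H$ pays for $(\tau')^n$, and therefore for $\sigma\supseteq H^{-1}$. By Lemma \ref{rules}.3, $G$ pays for $\sigma$. Since $I\le_\sigma J$, the tolerance $\sigma$ contains $C(I,I\wedge J)$ and $C(I\vee J,J)$. So Lemma \ref{rules}.4 applies.\qed
\end{proof}

\begin{theorem}[Main Theorem]\label{main} A logic has an adequate uniform ordering if and only if it is non-circular. For a non-circular logic the following hold.
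\begin{enumerate}
\item $\sm$ is an adequate uniform ordering.
\item A uniform ordering is adequate if and only if it contains $\sm$.
\item For every adequate uniform ordering, the least model of a program $P$ is $M_P$.
\end{enumerate}
\end{theorem}
\begin{proof}
An adequate uniform ordering contains $\sm$ by Proposition \ref{smallest}. If there is one, then $\sm$ is antisymmetric, and the logic is non-circular by Lemma \ref{order}. Conversely, let the logic be non-circular. Then $\sm$ is a uniform ordering by Lemma \ref{order}. By Theorem \ref{exist}, $M_P$ is the least model of $P$ for $\sm$ and for every ordering that contains $\sm$.\qed
\end{proof}

\section{The Infinite-Valued Logic and Other Examples}
We first locate the lexicographic approach within Theorem \ref{main}.

\begin{definition}\textup{A \emph{stratification} is a descending sequence $(\theta_\alpha)_{\alpha\le\kappa}$ of congruences such that $\theta_0=V^2$, $\,\theta_\alpha'\subseteq\theta_{\alpha+1}$ for $\alpha<\kappa$, and $\theta_\lambda=\bigcap_{\alpha<\lambda}\theta_\alpha$ for limit ordinals $\lambda$.}\end{definition}

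There is a convenient test. Take a descending sequence of equivalence relations that starts with $V^2$, is continuous at limits, and is preserved by infima and suprema. It is a stratification if the connectives preserve every relation
$$R_\alpha:=\theta_\alpha\cap{\le_{\theta_{\alpha+1}}}.$$
Indeed, infima and suprema preserve $R_\alpha$ by Lemma \ref{tol}.3, so $R_\alpha$ is compatible. Hence $\theta_{\alpha+1}=R_\alpha\cap R_\alpha^{-1}$ is a congruence. As $R_\alpha$ contains all gains in $\theta_\alpha$, we get $\theta'_\alpha\subseteq\theta_{\alpha+1}$. The test is passed in particular if the connectives take $\theta_\alpha$-related arguments to $\theta_{\alpha+1}$-related values.

\begin{lemma}\label{strat} Let $(\theta_\alpha)_{\alpha\le\kappa}$ be a stratification.
\begin{enumerate}
\item If $\theta_\kappa=\Delta$, then the logic is non-circular.
\item If $I\sm J$ and $I\mathrel{\theta_\alpha}J$ with $\alpha<\kappa$, then $I\le_{\theta_{\alpha+1}}J$.
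\end{enumerate}
\end{lemma}
\begin{proof}
If $\tau\subseteq\theta_\beta$, then $(\tau')^n\subseteq\theta_{\beta+1}$ for all $n$. By induction, a circular tolerance lies in every $\theta_\beta$. This proves 1. For 2., let $\sigma$ be a witness and $\tau=\gen{\sigma\cup C(I,J)}$. The same observation shows by induction that $\tau\subseteq\theta_\beta$ for all $\beta\le\alpha$. Hence $\sigma\subseteq\theta_{\alpha+1}$.\qed
\end{proof}

On $W$ take $\theta_\alpha={\approx_\alpha}$, so that $R_\alpha={\sqsubseteq_\alpha}$. The test applies to $\neg$, and more generally to any connectives that are $\alpha$-monotonic for all $\alpha$. Such a logic is therefore non-circular. Applying Lemma \ref{strat}.2 to the greatest $\alpha$ with $I\approx_\alpha J$, for $I\neq J$, shows that $\sm$ is contained in $\sqsubseteq_\infty$. This recovers the least model theorems of \cite{RW,Lue} and their extension to $\alpha$-monotonic connectives on $W$, which follows from \cite{ER}. In particular, for the programs of \cite{Lue} our $M_P$ is the model constructed there.

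\begin{corollary}\label{chains}
\begin{enumerate}
\item A logic with finitely many truth values has an adequate uniform ordering if and only if it has a stratification that ends in $\Delta$.
\item A complete chain whose only connective is an antitone map $\neg$ has an adequate uniform ordering if and only if $\neg\neg$ has exactly one fixed point.
\end{enumerate}
\end{corollary}
\begin{proof}
\textit{1.} One direction is Lemma \ref{strat}.1. For the other put $\theta_0=V^2$ and $\theta_{k+1}=(\theta_k')^{|V|}$. These are congruences, and they decrease strictly until a circular one is reached.

\textit{2.} Start with $[l_0,u_0]=V$. Put $[l_{\alpha+1},u_{\alpha+1}]=[\neg u_\alpha,\neg l_\alpha]$, and intersect at limits. By induction, each of these intervals is closed under $\neg$ and contains all fixed points of $\neg\neg$. The sequence descends to an interval $[l,u]$ with $\neg l=u$ and $\neg u=l$. So $\neg\neg$ has a unique fixed point iff $l=u$.

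If $l=u$, let $\theta_\alpha$ identify the elements of $[l_\alpha,u_\alpha]$ and no others. By the test, this is a stratification that ends in $\Delta$. If $l<u$, put $\tau=\gen{\{(l,u)\}}$. Then $u=\neg l\le_{\tau'}\neg u=l$, so $\tau$ is circular.\qed
\end{proof}

In general, strata are not necessary.

\begin{example}\label{nostrata}
Let $V=\mathbb N\cup\{\infty\}$. The connectives are $s(x)=x+1$ and $\neg$, where $\neg x=1$ for finite $x$ and $\neg\infty=0$. The relation $a\le b+1$ is compatible, so $I\le J$ implies $\phi(I)\le\phi(J)+1$. Put
$$\rho_n=\{(a,b);\ a\le b+n\text{ and }b\le a+n\}.$$
This is a tolerance, and we have just seen that $\tau'\subseteq\rho_1$ for every $\tau$. So a circular $\tau$ lies in some $\rho_n$. The relation $\rho_n\cap{\le}$ is compatible, hence $\rho_n'=\Delta$ and $\tau=\Delta$. The logic is non-circular, and Theorem \ref{main} applies.

However, the formulas $s^k(\neg x)$ show that $(V^2)'$ contains every pair $(k+1,k)$. A congruence with these pairs contains all $(0,k)$, and by suprema also $(0,\infty)$. So every stratification is constantly $V^2$.

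The axioms of \cite{ER} cannot be met on $(V,\le)$ either. They concern preorders $\sqsubseteq_\alpha$ with associated equivalences $=_\alpha$ and have three consequences: the $=_\alpha$ intersect to $\Delta$; their classes are closed under nonempty suprema; and the bottom element is $\sqsubseteq_\alpha$-least if $=_\beta$ is total for all $\beta<\alpha$. Suppose that $s$ and $\neg$ preserve all $\sqsubseteq_\alpha$, and let $\alpha$ be least such that $=_\alpha$ is not total. Then $0\sqsubseteq_\alpha1$ gives $k\sqsubseteq_\alpha k+1$, and $0\sqsubseteq_\alpha\infty$ gives $k+1\sqsubseteq_\alpha k$. So $=_\alpha$ is total, a contradiction.
\end{example}

We now compute $\sm$ for the logic $\mathcal W$. The alternation of signs in the next definition is familiar from Van Gelder's alternating fixed point \cite{VG}.

\begin{definition}\textup{The \emph{jumps} of level $\alpha$ are the gains $f_\alpha=(\F_\alpha,\F_{\alpha+1})$ and $t_\alpha=(\T_{\alpha+1},\T_\alpha)$. For a jump $j=(j^-,j^+)$ put
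$$I[j]:=\{A;\ I(A)\ge j^+\},\qquad j^*:=(\neg j^+,\neg j^-).$$
Thus $f_\alpha^*=t_{\alpha+1}$ and $t_\alpha^*=f_{\alpha+1}$. A \emph{path} is a sequence $(j_\alpha)_{\alpha<\aleph_1}$ with $j_\alpha\in\{f_\alpha,t_\alpha\}$ and $j_{\alpha+1}=j_\alpha^*$. The choice at $0$ and at limit ordinals is free.}\end{definition}

\begin{theorem}\label{paths} In $\mathcal W$ we have $I\sm J$ if and only if, for every path and every $\alpha$,
\begin{equation}I[j_\beta]=J[j_\beta]\text{ for all }\beta<\alpha\quad\Rightarrow\quad I[j_\alpha]\subseteq J[j_\alpha].\label{lex}\end{equation}
This ordering is strictly contained in $\sqsubseteq_\infty$. In particular, (\ref{lex}) holds whenever $I$ is the least model of a formula-based program and $J$ is any model of it.\end{theorem}
\begin{proof}
``$\Rightarrow$'': Fix a path. Let $a\mathrel{\theta_\alpha}b$ mean that $a\ge j^+_\beta\Leftrightarrow b\ge j_\beta^+$ for all $\beta<\alpha$. Infima and suprema preserve these relations, because no value lies strictly between $j^-$ and $j^+$. We check that the truth of $\neg a\ge j_\beta^+$ is determined by the $\theta_\beta$-class of $a$.

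For $\beta=0$ it does not depend on $a$. For $\beta=\gamma+1$ it is equivalent to $a<j_\gamma^+$. Let $\beta$ be a limit ordinal. Then $\neg a\ge t_\beta^+$ iff $a<\F_\beta$, and $\neg a\ge f_\beta^+$ iff $a\le\T_\beta$. Both conditions are determined by the $\theta_\beta$-class, since the path contains jumps $f_\gamma$ and jumps $t_\gamma$ cofinally below $\beta$.

So $a\mathrel{\theta_\alpha}b$ implies $\neg a\mathrel{\theta_{\alpha+1}}\neg b$, and the $\theta_\alpha$ form a stratification. Lemma \ref{strat}.2 gives (\ref{lex}).

``$\Leftarrow$'': Call a jump \emph{critical} if it is $j_\alpha$ for a path that satisfies the premise of (\ref{lex}) at $\alpha$. Then $I[j]\subseteq J[j]$ for every critical $j$. We say that $j$ \emph{lies in} a gain $(a,b)$ if $a\le j^-$ and $j^+\le b$.

Let $G$ be the set of gains in $C(I,J)$, and let $H$ be the set of gains in which no critical jump lies. Every change outside $G$ belongs to $H^{-1}$. Call a gain $(d,c)$ \emph{covered} by $(a,b)$ if $\neg b\le d\le c\le\neg a$, and simply \emph{covered} if this holds for some $(a,b)\in G\cup H$.

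\medskip\noindent\textit{Claim.} There is an $n$ such that every gain in $H$ is a concatenation of at most $n$ covered gains.

\medskip
First, every non-critical jump of the form $j^*$ is covered. If $j$ is not critical, then $j\in H$. If $j$ is critical, then $I[j]\subsetneq J[j]$, since otherwise $j^*$ would be critical. So $j$ lies in a gain of $G$.

For $\nu$ zero or a limit ordinal, the two \emph{threads} at $\nu$ are the $\omega$-sequences $f_\nu,f_\nu^*,f_\nu^{**},\dots$ and $t_\nu,t_\nu^*,t_\nu^{**},\dots$ Let $\lambda$ be the least $\nu$ such that each thread at $\nu$ contains a jump with $I[j]\ne J[j]$. Put $\lambda=\aleph_1$ if there is no such $\nu$. At each $\nu<\lambda$ a path can follow a thread without such a jump. Hence $f_\nu$ and $t_\nu$ are critical for all countable $\nu\le\lambda$ of this kind, and for $\nu<\lambda$ one whole thread at $\nu$ is critical.

A non-critical jump of level below $\lambda$ therefore has the form $j^*$. Its two neighbouring jumps in the chain $W$ belong to the other thread, so they are critical. Consequently, a gain of $H$ in which a jump of level below $\lambda$ lies is equal to that jump, and it is covered.

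Let $(a,b)\in H$ be any other gain with $a<b$. Then $\lambda<\aleph_1$ and $\F_\lambda\le a<b\le\T_\lambda$. Fix $\gamma=\lambda+m$, with $m$ finite, such that both threads at $\lambda$ have a jump with $I[j]\ne J[j]$ below level $\gamma$. No jump of level at least $\gamma$ is critical. So $(\F_\gamma,\T_\gamma)\in H$, and this gain covers all gains within $[\F_{\gamma+1},\T_{\gamma+1}]$. Now $(a,b)$ is a concatenation of at most one such gain and at most $2m+2$ non-critical jumps with levels in $[\lambda,\gamma]$. These jumps have the form $j^*$, because $f_\lambda$ and $t_\lambda$ are critical. This proves the claim.

Put $\sigma=\gen H$ and $\tau=\gen{\sigma\cup C(I,J)}$. Then $I\le_\sigma J$. For $(a,b)\in G\cup H$ we have $\neg a\mathrel{\tau'}\neg b$, so all covered gains belong to $\tau'$. The claim gives $\sigma\subseteq(\tau')^n$. Hence $I\sm J$.

The inclusion in $\sqsubseteq_\infty$ was shown above. To see that it is strict, take
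$$I=\{p\mapsto\F_0,\ q\mapsto\T_1\},\qquad J=\{p\mapsto\F_1,\ q\mapsto\F_1\}.$$
Then $I\sqsubseteq_\infty J$, by the change at degree $0$. But $I[t_0]=J[t_0]=\emptyset$, while $I[f_1]=\{q\}$ and $J[f_1]=\emptyset$. So (\ref{lex}) fails. The last assertion is Theorem \ref{exist}.\qed
\end{proof}

\begin{remark}\label{alpha}
Theorem \ref{paths} uses more about negation than $\alpha$-monotonicity. For each jump $j$ of level $\alpha$, add to $\mathcal W$ the connective $g_j$ with value $\T_{\alpha+1}$ for $x\le j^-$ and value $\F_{\alpha+1}$ otherwise. It preserves every $\sqsubseteq_\beta$. Suppose that $I\sqsubseteq_\alpha J$ but not $I\approx_{\alpha+1}J$. Then a jump $j$ of level $\alpha$ lies in a gain of $C(I,J)$. Applying $g_j$ shows that $\approx_{\alpha+1}$ is contained in $\gen{C(I,J)}'$, so $\approx_{\alpha+1}$ witnesses $I\sm J$. For this richer logic, the smallest adequate uniform ordering is therefore exactly $\sqsubseteq_\infty$.
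\end{remark}

Finally, we show that the optimality of $\sm$ is already visible in finite programs. Let $W_{\rm fin}$ consist of $0$ and the values of finite degree.

\begin{proposition}\label{finite} Let $\preceq$ be a uniform ordering for $\mathcal W$. Suppose that every finite propositional program, with finite bodies built from atoms, $\bot$, $\top$, $\wedge$, $\vee$ and $\neg$, has a $\preceq$-least model. If $I\sm J$, and $I$ and $J$ take only finitely many values, all in $W_{\rm fin}$, then $I\preceq J$.\end{proposition}
\begin{proof}
Let $(d,c)$ be covered by $(a,b)$, with $a,b,c,d\in W_{\rm fin}$. We first show that $\{(a,b),(c,d)\}$ is accepted. Follow the proof of Lemma \ref{test} for one atom $A$, the values $a\le b$, and the formula $(\neg A\vee d)\wedge c$. The program is finite, and we only have to remove its constants.

Constants of finite degree are iterated negations of $\bot$ and $\top$. For the constant $0$, add the rules $Z\leftarrow\neg(Z\vee\hat Z)$ and $\hat Z\leftarrow\neg(Z\vee\hat Z)$, and write $Z\vee\hat Z$ in its place. By symmetry, the least model gives $Z$ and $\hat Z$ a common value $z\ge\neg z$. Lowering $\hat Z$ to $\neg z$ leaves a model, so $z=\neg z=0$. The rest of the argument is unchanged.

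Now use $G,H,\lambda,\gamma$ from the proof of Theorem \ref{paths}. Let $V_0$ consist of $0$ and the values of degree at most $k$. Choose the finite number $k$ so that $V_0$ contains all values of $I$ and $J$, and so that $k>\gamma$ if $\lambda=0$. Put $H_0=H\cap V_0^2$.

For a gain in $H_0$, the decomposition in the claim uses only gains in $V_0^2$ that are covered by members of $G\cup H_0$. (If $\lambda>0$, every nontrivial gain in $H_0$ is a single jump.) All these sets are finite. By the first paragraph and parts 1 and 2 of Lemma \ref{rules}, the set $G\cup H_0$ pays for $H_0^{-1}$. By part 3, so does $G$. As $W$ is a chain, $G=C(I,I\vee J)=C(I\wedge J,J)$, and $C(I,I\wedge J)=C(I\vee J,J)\subseteq H_0^{-1}$. Part 4 gives $I\preceq J$.\qed
\end{proof}

\section{Summary and Future Work}
For uniform orderings and infinitary programs with truth constants, non-circularity is exactly the condition under which least models exist. The least model is then determined by the logic and the program alone, and $\sm$ is the smallest ordering that selects it. For formula-based programs this replaces $\sqsubseteq_\infty$ by the strictly smaller ordering of Theorem \ref{paths}. The regularity of $\aleph_1$ played no part in the proofs.

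Two restrictions invite further work. First, (O2) excludes orderings that count the atoms with a given change, and we do not know how much of Theorem \ref{main} survives for them. Second, Proposition \ref{finite} covers only finite degrees. It would be interesting to determine exactly which comparisons between interpretations with transfinite degrees are forced by finite first-order programs.

\begin{thebibliography}{99}
\bibitem{BVD} Bogaerts, B., Vennekens, J., Denecker, M.: Grounded fixpoints and their applications in knowledge representation. Artificial Intelligence 224, 51--71 (2015)
\bibitem{Chajda} Chajda, I.: Algebraic Theory of Tolerance Relations. Palack\'y University, Olomouc (1991)
\bibitem{CCR} Charalambidis, A., Chatziagapis, G., Rondogiannis, P.: A fixed point theorem on lexicographic lattice structures. In: LICS 2020, pp. 301--311. ACM (2020)
\bibitem{CER} Charalambidis, A., \'Esik, Z., Rondogiannis, P.: Minimum model semantics for extensional higher-order logic programming with negation. Theory and Practice of Logic Programming 14 (2014). arXiv:1405.3792
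\bibitem{DMT} Denecker, M., Marek, V.W., Truszczy\'nski, M.: Ultimate approximations in nonmonotonic knowledge representation systems. In: KR 2002. arXiv:cs/0205014
\bibitem{vEK} van Emden, M.H., Kowalski, R.A.: The semantics of predicate logic as a programming language. Journal of the ACM 23, 733--742 (1976)
\bibitem{Esik} \'Esik, Z.: A representation theorem for stratified complete lattices. arXiv:1503.05124 (2015)
\bibitem{ER} \'Esik, Z., Rondogiannis, P.: A fixed point theorem for non-monotonic functions. Theoretical Computer Science 574, 18--38 (2015)
\bibitem{Lue} L\"udecke, R.: Every formula-based logic program has a least infinite-valued model. In: INAP 2011. arXiv:1108.6274
\bibitem{RW} Rondogiannis, P., Wadge, W.W.: Minimum model semantics for logic programs with negation-as-failure. ACM Transactions on Computational Logic 6, 441--467 (2005)
\bibitem{VG} Van Gelder, A.: The alternating fixpoint of logic programs with negation. Journal of Computer and System Sciences 47, 185--221 (1993)
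\end{thebibliography}
\end{document}
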